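# THE PRICE OF FORGETTING THE PEAK IN ROBUST PEAK-COST CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bound on the expected largest cost along a trajectory is enforced optimally by a policy that remembers the running maximum. Reachability-constrained RL (RCRL) discards this memory and uses Markov policies. We determine how much safety that choice costs. Suppose costs lie in $[0,1]$ and some history-dependent policy has expected peak at most $b$. With known dynamics, a deterministic Markov policy achieves $(1+o(1))\,b\ln\ln(1/b)$, whatever the horizon and the number of states, and this is optimal including the constant. Minimizing the RCRL value can lose a factor of order $\ln(1/b)$, which is exponentially larger. A coin flip between two Markov policies also keeps the negative reward within a factor $1+\epsilon$, at the optimal peak factor $(1+o(1))\ln(\ln(1/b)/\epsilon)$. Under rectangular model uncertainty the optimal factor becomes $(1+o(1))\ln(1/b)$, multiplied by $1+1/\epsilon$ when reward is preserved. A reachability Bellman equation attains it.

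## 1 INTRODUCTION

In many control tasks the worst moment of a trajectory decides whether it was safe. The natural constraint is then a bound on the expected peak cost, $\mathbb E[\max_t c(s_t)]\le b$. Optimal policies for this constraint need memory, because a cost below the current record is free.

Anonymous (2027) compares two ways to proceed. One adds the running maximum to the state. It is exact, but it enlarges the state space, makes the cost signal sparse, and strengthens the adversary in the robust problem. The other, RCRL, keeps Markov policies and constrains a recursively defined proxy for the peak. That paper adopts RCRL and proves conditional convergence to the best Markov policy for the proxy. It notes that under stochastic dynamics this is a different problem from the one it set out to solve.

This leaves the question on which the choice between the two routes depends. *Can a Markov policy, found by any method, compete with the augmented optimum on the true expected peak?* We answer it, both with and without model uncertainty. The table gives the worst-case factor by which the budget $b$ must be inflated. Each entry is tight up to $1+o(1)$ as $b\to0$.

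| | Known dynamics | Rectangular uncertainty |
|---|---|---|
| Peak only | $\ln\ln(1/b)$ | $\ln(1/b)$ |
| Negative reward within a factor $1+\epsilon$ | $\ln\big(\ln(1/b)/\epsilon\big)$ | $(1+1/\epsilon)\ln(1/b)$ |

The lower-left entry allows an initial coin flip between two Markov policies and holds uniformly for $\sqrt b\le\epsilon\le1$. The lower-right entry is for fixed $\epsilon$.

**Our contributions.**

- We give an algorithm that removes the running maximum from an optimal augmented policy, one cost level at a time. Each step solves a randomly perturbed optimal stopping problem on the original state space. Only a doubly logarithmic factor is lost (Theorem 1).
- We show that no Markov policy does better, even against a benchmark with one bit of memory (Theorem 2). In particular, no constant factor is possible.
- Under rectangular uncertainty we find the exact factor for every finite set of cost values (Theorems 3 and 4). The robust RCRL value therefore selects a Markov policy with the best possible worst-case peak guarantee, although it fails to do so when the dynamics are known.

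None of the upper bounds needs a coverage, nondegeneracy or Slater condition.

## 2 RELATED WORK

**Peak Costs and State Augmentation.** Chapman et al. (2021) optimize risk measures of a maximum cost by dynamic programming on the running maximum. For joint chance constraints, Schmid et al. (2023) use a failure flag and mixed policies. Poiani et al. (2026) show a constant-factor gap between Markov and history-dependent policies for a different objective, the best return among several rollouts. These works establish that memory helps. We know of no earlier tight bound on how much it helps for the expected peak.

**Reachability and Robust Constraints.** The safety Bellman equation of Fisac et al. (2019) underlies RCRL (Yu et al., 2022; Ganai et al., 2023). Mukhopadhyay et al. (2026) exhibit a duality gap for it and propose the robust surrogate analyzed by Anonymous (2027). Kitamura et al. (2026) show that feasibility of rectangular robust constrained MDPs is NP-hard. These results concern optimization within a policy class, whereas we compare two classes.

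**Prophet Inequalities and Ski Rental.** The RCRL value is an optimal stopping value. Hill & Kertz (1983) proved that a $[0,1]$-valued sequence with stopping value $x$ has expected maximum at most $x(1+\ln(1/x))$. This yields the factor $1+\ln(1/b)$, the best that we can derive from earlier work. Theorem 3 is a short extension of that argument through a controller–stopper game (Maitra & Sudderth, 1996). Sharpness of the prophet inequality gives no lower bound for Markov policies, as Theorem 1 shows.

Our algorithm borrows the exponential threshold of randomized ski rental (Karlin et al., 1994; see Lotker et al., 2012, for several slopes). It also uses Whittle's (1980) formula for the derivative of a stopping value in the retirement payoff. The geometric distribution in Theorem 2 is the usual hard distribution for ski rental.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Model.** There are finitely many states $\mathcal S$ and actions, an initial state $s_0$, and a terminal state $\bot\notin\mathcal S$. The negative reward, or *loss*, is $\ell(s,a)\ge0$. The cost is $c(s)\in[0,1]$, with $c(\bot)=0$. A cost $c(s,a)$ is modelled by passing through a one-action state that carries it. The kernel lies in a rectangular set $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, where each $\mathcal P_{s,a}\subseteq\Delta(\mathcal S\cup\{\bot\})$ is compact. We write $pf=\sum_{s'}p(s')f(s')$.

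**Assumption 1.** *There is $w:\mathcal S\to[1,\infty)$, with $w(\bot)=0$, such that $w(s)\ge1+pw$ for all $s$, $a$ and $p\in\mathcal P_{s,a}$.*

This covers finite horizons, with time included in the state, and discounting, read as geometric termination. Combining the two gives Problem (1) of Anonymous (2027). The assumption bounds the expected termination time $\zeta$ by $w(s_0)$, which justifies every use of optional stopping below. It also makes all our Bellman operators contractions in the $w$-weighted sup norm, so their fixed points exist and are unique.

**Peak-Cost Constraints.** Let $X=\max_{t<\zeta}c(s_t)$, and define

$$J(\pi)=\sup_{P\in\mathcal P}\mathbb E^{\pi,P}\Big[\sum_{t<\zeta}\ell(s_t,a_t)\Big],\qquad M(\pi)=\sup_{P\in\mathcal P}\mathbb E^{\pi,P}[X].$$

Let $\bar J\ge J$ and $\bar M\ge M$ be the corresponding suprema over *reactive* adversaries, which choose $p_t\in\mathcal P_{s_t,a_t}$ using the whole history.

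A pair $(R,b)$ of positive numbers is *achievable* if some randomized history-dependent policy has $J\le R$ and $M\le b$. A *Markov* policy depends only on the current state and may randomize. A *mixture* draws one Markov policy at the start and follows it. A *one-bit* policy depends only on the state and on whether a positive cost has occurred.

All our lower-bound instances are acyclic. We subdivide their transitions with free one-action states so that each state can occur at only one time. The lower bounds therefore also cover time-dependent Markov policies.

## 4 THE PRICE OF MARKOV POLICIES

**Removing the Running Maximum.** Let $\mathcal P=\{P\}$, and suppose the costs take values in $0=c_0<c_1<\dots<c_n$. For this construction $c_n$ may exceed $1$. Put $B_j=\{s\in\mathcal S:c(s)\ge c_j\}$ and $B_{n+1}=\emptyset$, and fix a price $K>0$.

> **Algorithm 1.**
>
> 1. For $j=n,\dots,0$, solve
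> $$G_j(\bot)=Kc_j,\qquad G_j=G_{j+1}\text{ on }B_{j+1},\qquad G_j(s)=\min_a\{\ell(s,a)+P_{s,a}G_j\}\text{ elsewhere.}\tag{1}$$
> Let $\pi_j$ choose a minimizing action, and any action on $B_{j+1}$.
> 2. Draw independent exponential variables $\xi_1,\dots,\xi_n$ of mean one, and set $Z_j=\sum_{i\le j}c_i\xi_i$. Redraw until $\mathcal E=\{Z_j\le Kc_j\text{ for all }j\}$ holds.
> 3. Set $\sigma_0=\pi_0$. For $j=1,\dots,n$, with $\sigma=\sigma_{j-1}$ and $z=Z_j$, solve
> $$U_z(\bot)=0,\qquad U_z=G_j-z\text{ on }B_j,$$
> $$U_z(s)=\min\{G_j(s)-z,\ \ell(s,\sigma(s))+P_{s,\sigma(s)}U_z\}\text{ elsewhere.}\tag{2}$$
> Let $\sigma_j$ equal $\pi_j$ on $D_z=\{s\in\mathcal S:U_z(s)=G_j(s)-z\}$, and $\sigma_{j-1}$ elsewhere.
> 4. Return the deterministic Markov policy $\sigma_n$.

Step 1 solves the augmented problem: $\pi_j$ is optimal when the running maximum is $c_j$. Step 3 selects a region $D_z$ in which the policy acts as if cost $c_j$ had already occurred, whether or not it has.

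**Lemma 1** (Memory removal)**.** *For a single unconditioned draw of $\xi$,*

$$\mathbb E\big[(J(\sigma_n)+M(\sigma_n))\mathbf 1_{\mathcal E}\big]\le\min_\pi\{J(\pi)+K\,M(\pi)\},$$

*where the minimum is over all history-dependent policies.*

Conditioning on $\mathcal E$ costs a factor $1/\Pr(\mathcal E)$. On a geometric grid of levels, each condition in $\mathcal E$ fails with probability roughly $e^{-K}$. About $\ln(1/b)$ levels matter, so $K\approx\ln\ln(1/b)$ is enough.

**Theoretical Results: Known Dynamics.** For $0<b\le e^{-e}$ and $0<\epsilon\le1$, write

$$\Lambda=\ln\big(\ln(1/b)/\epsilon\big)\ge1 .$$

**Theorem 1** (Doubly logarithmic upper bound)**.** *There is $\kappa=\Lambda+O(\sqrt\Lambda)$, depending only on $\Lambda$, with the following property. Let $\mathcal P=\{P\}$, let $(R,b)$ be achievable, and let $\lambda>0$. With the parameters of Appendix A.2, Algorithm 1 returns a deterministic Markov policy $\sigma$ satisfying*

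$$\mathbb E\,[J(\sigma)+\lambda M(\sigma)]\le(1+\epsilon)R+\lambda\kappa b.\tag{3}$$

*Consequently:*

*(a) some deterministic Markov policy has $M\le\kappa b$;*

*(b) some mixture of two deterministic Markov policies has $J\le(1+\epsilon)R$ and $M\le\kappa b$;*

*(c) some deterministic Markov policy has $J\le(1+2\epsilon)R$ and $M\le3\kappa b/\epsilon$.*

Taking $\epsilon=1$ in (a) gives the factor $(1+o(1))\ln\ln(1/b)$. The algorithm solves $O(\sqrt\Lambda\ln(1/b))$ ordinary MDPs and stopping problems, each a linear program on the original state space.

**Theorem 2** (Matching lower bound)**.** *There is an absolute constant $b_0>0$ such that, for all $b\le b_0$, the following finite-horizon instances with known dynamics exist.*

*(a) A one-bit policy has $M=b$, while every Markov policy has $M\ge(\ln\ln(1/b)-\ln\ln\ln(1/b)-3)\,b$.*

*(b) For any given $\epsilon\in[\sqrt b,1]$, a one-bit policy has $M=b$ and $J=R>0$, while every mixture of Markov policies with $J\le(1+\epsilon)R$ has $M\ge(\Lambda-\ln\Lambda-3)\,b$.*

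The proofs are in Appendix A.

**Remark 1** (The loss guarantee)**.** With known dynamics, one may replace $\ell$ by its optimal advantage function. This is nonnegative and lowers every $J(\pi)$ by $\min_\pi J(\pi)$. The factor $1+\epsilon$ then applies only to the reward given up for safety.

**Remark 2** (The coin flip is needed)**.** At each of $T$ steps, let the agent take either loss $1/T$ or cost $1$. Taking all the costs with probability $b$, and none otherwise, achieves $(1-b,b)$. A Markov policy that takes the cost at step $t$ with probability $q_t$ has $M\ge1-e^{-\sum_t q_t}$. For $\epsilon=b/2$, the requirement $J\le(1+\epsilon)(1-b)$ forces $\sum_t q_t\ge bT/2$. As $T\to\infty$, this gives $M\to1=b/(2\epsilon)$.

**Robust Formulation.** For general $\mathcal P$ and $\alpha\ge0$, let $F$ solve

$$F(\bot)=0,\qquad F(s)=\max\Big\{c(s),\ \min_a\max_{p\in\mathcal P_{s,a}}\big[\alpha\ell(s,a)+pF\big]\Big\},\tag{4}$$

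and let $\sigma^\alpha$ choose a minimizing action at every state. For $\alpha=0$ this is the optimality equation of the undiscounted robust RCRL value. If the positive cost values are $c_1<\dots<c_n$, put $c_0=0$ and

$$\Gamma=\sum_{k=1}^n\Big(1-\frac{c_{k-1}}{c_k}\Big)\in[1,n].$$

**Theorem 3** (Robust upper bound)**.** *Let $(R,b)$ be achievable with $b\le1$. Let $\epsilon\in(0,\infty]$ and $\alpha=b/(\epsilon R)$. Then*

$$\bar J(\sigma^\alpha)\le(1+\epsilon)R,\qquad \bar M(\sigma^\alpha)\le(1+1/\epsilon)\,b\,\min\{\Gamma,\ 1+\ln(1/b)\}.$$

**Theorem 4** (The robust factor is exact)**.** *Fix any cost values $0<c_1<\dots<c_n\le1$, any $\epsilon\in(0,\infty]$ and any $\Gamma'<\Gamma$. Let $b>0$ satisfy $(1+1/\epsilon)b\le c_1/(4\Gamma)$. Then there are a finite-horizon instance with these cost values and a number $R>0$ such that:*

- *a one-bit policy has $\bar J\le R$ and $\bar M\le b$;*
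- *every Markov policy with $J\le(1+\epsilon)R$ has $M\ge(1+1/\epsilon)\,b\,\Gamma'$.*

The case $\epsilon=\infty$ is the peak-only problem. Theorem 3 gives the reactive adversary to the Markov policy, and Theorem 4 gives it to the benchmark. The factor is therefore the same whichever adversary is used for both. The proofs are in Appendix B.

To obtain the table, fix $\epsilon$ and let $b\to0$. Take a fine geometric grid from $c_1=4(1+1/\epsilon)b(1+\ln(1/b))$ to $c_n=1$. Then $\Gamma\le1+\ln(1/c_1)\le1+\ln(1/b)$, so Theorem 4 applies. As the grid is refined, $\Gamma$ tends to $1+\ln(1/c_1)=(1-o(1))\ln(1/b)$.

**Remark 3** (RCRL with known dynamics)**.** Let the first action choose between a single state of cost $b$ and a chain. The chain has costs $b/2,b,2b,\dots,2^{m-1}b\le1$ and continues with probability $1/2$ at each step. Its RCRL value is $b/2$, so $\sigma^0$ chooses it, but its expected peak is $(2+m)b/4$. Minimizing the RCRL value thus loses a factor of order $\ln(1/b)$ even without uncertainty.

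## 5 CONCLUSION AND FUTURE WORK

Dropping the running maximum inflates the expected peak by a factor $\ln\ln(1/b)$ with known dynamics and $\ln(1/b)$ under rectangular uncertainty. The difference has a simple source. A Markov policy must fix the boundary beyond which it acts as if a cost had already been paid. Fixed dynamics rarely exploit a random boundary, while an adversary can steer toward it.

Our results assume that the model or the uncertainty set is given. We do not address learning from samples, or the question in Anonymous (2027) about stationary points of the surrogate. It would also be useful to know how quickly the two factors fall when a few memory states are allowed.

# A PROOFS FOR KNOWN DYNAMICS

## A.1 PROOF OF LEMMA 1

System (1) is the Bellman equation of the MDP augmented with the running maximum. Hence

$$G_j(s)=\min_\pi\mathbb E^\pi_s\Big[\sum_{t<\zeta}\ell(s_t,a_t)+K\max\{c_j,X\}\Big].$$

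In particular, $G_j\ge Kc_j$ and $G_0(s_0)=\min_\pi\{J(\pi)+KM(\pi)\}$.

Let $T_j$ be the first time $t\ge0$ at which $s_t\in B_{j+1}\cup\{\bot\}$. For a deterministic Markov policy $\sigma$, define

$$A_j(\sigma,z)=\mathbb E^\sigma\Big[\sum_{t<T_j}\ell(s_t,a_t)+\big(G_j(s_{T_j})-z\big)\mathbf 1\{s_{T_j}\ne\bot\}\Big],\qquad L_j(\sigma)=\mathbb E^\sigma\big[X\mathbf 1\{X\le c_j\}\big].$$

On the event $\mathcal E_j=\{Z_i\le Kc_i\text{ for all }i\le j\}$, set $\Phi_j=A_j(\sigma_j,Z_j)+L_j(\sigma_j)$, where $Z_0=0$. Then $\Phi_0=G_0(s_0)$ and $\Phi_n=J(\sigma_n)+M(\sigma_n)$. It therefore suffices to prove

$$\mathbb E[\Phi_j\mathbf 1_{\mathcal E_j}]\le\mathbb E[\Phi_{j-1}\mathbf 1_{\mathcal E_{j-1}}]\qquad(1\le j\le n).\tag{5}$$

Fix $\xi_1,\dots,\xi_{j-1}$ such that $\mathcal E_{j-1}$ holds, and write $\sigma=\sigma_{j-1}$ and $z_0=Z_{j-1}$. For $z\in[z_0,Kc_j]$, let $\sigma[z]$ be the policy that Step 3 produces when $Z_j=z$. Let $u(z)=U_z(s_0)$, and let $p(z)$ be the probability that $\sigma$ reaches $D_z$.

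*Step 1: $A_j(\sigma[z],z)\le u(z)$.* We have $U_z\le G_j-z$ on $\mathcal S$ by (2), and at $\bot$ because $z\le Kc_j$. For $s\in D_z\setminus B_{j+1}$, equation (1) therefore gives

$$U_z(s)=G_j(s)-z=\ell(s,\pi_j(s))+P_{s,\pi_j(s)}(G_j-z)\ge\ell(s,\pi_j(s))+P_{s,\pi_j(s)}U_z .$$

For $s\in\mathcal S\setminus D_z$, equation (2) gives $U_z(s)=\ell(s,\sigma(s))+P_{s,\sigma(s)}U_z$. Under $\sigma[z]$, the accumulated loss plus $U_z(s_t)$ is thus a supermartingale up to $T_j$. Since $U_z=G_j-z$ on $B_{j+1}$ and $U_z(\bot)=0$, optional stopping proves the claim. The trajectory may enter and leave $D_z$ any number of times.

*Step 2: $L_j(\sigma[z])\le L_{j-1}(\sigma)+c_jp(z)$.* Couple the two policies until they reach $D_z$. If they never do, their trajectories coincide and avoid $B_j\subseteq D_z$, so $X\le c_{j-1}$. If they do, use $X\mathbf 1\{X\le c_j\}\le c_j$.

*Step 3: properties of $u$.* Equation (2) describes optimal stopping of the chain $\sigma$. Stopping costs $G_j-z$ and is compulsory on $B_j$. Thus $u(z)$ is the minimum, over sets $D$ with $B_j\subseteq D\subseteq\mathcal S$, of the expected total cost of stopping on first reaching $D$. The minimum is attained at $D_z$.

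For fixed $D$, that cost is affine in $z$ with slope $-\Pr^\sigma(\text{reach }D)$. So $u$ is continuous and piecewise affine, and $u'(z)=-p(z)$ at all but finitely many $z$. Taking $D=B_j$, on which $G_j=G_{j-1}$, gives $u(z_0)\le A_{j-1}(\sigma,z_0)$. Finally, $u(Kc_j)\ge0$ because $\ell\ge0$ and $G_j\ge Kc_j$.

*Step 4: averaging.* The conditional density of $Z_j$ is $c_j^{-1}e^{-(z-z_0)/c_j}$ on $z\ge z_0$. By Steps 1–3 and $L_{j-1}\ge0$,

$$\begin{aligned}
\mathbb E[\Phi_j\mathbf 1_{\mathcal E_j}\mid\xi_1,\dots,\xi_{j-1}]
&\le L_{j-1}(\sigma)+\int_{z_0}^{Kc_j}\Big(\frac{u(z)}{c_j}-u'(z)\Big)e^{-(z-z_0)/c_j}\,dz\\
&=L_{j-1}(\sigma)+u(z_0)-u(Kc_j)\,e^{-(Kc_j-z_0)/c_j}\\
&\le L_{j-1}(\sigma)+A_{j-1}(\sigma,z_0)=\Phi_{j-1}.
\end{aligned}$$

This proves (5). □

## A.2 PROOF OF THEOREM 1

*Parameters.* Put

$$\eta=\Lambda^{-1/2},\qquad n=\lceil\ln(1/b)/\eta\rceil,\qquad c_j=be^{\eta j}\quad(1\le j\le n),$$

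$$K=e^\eta\big(\Lambda+2\sqrt\Lambda+\ln(4\Lambda)\big),\qquad\kappa=1+(1+\eta)e^\eta K=\Lambda+O(\sqrt\Lambda).$$

Define $\hat c(s)=0$ if $c(s)\le b$. Otherwise let $\hat c(s)$ be the least $c_j\ge c(s)$. The expected peak $\hat M$ of $\hat c$ satisfies

$$M-b\le\hat M\le e^\eta M.\tag{6}$$

Run Algorithm 1 with costs $\hat c$, loss $\ell/\lambda$ and price $K$.

*Probability of $\mathcal E$.* Since $\mathbb Ee^{x\xi_i}=(1-x)^{-1}$ for $x<1$,

$$\ln\mathbb E\exp\big(e^{-\eta}Z_j/c_j\big)\le\sum_{k\ge1}-\ln(1-e^{-\eta k})\le\frac1\eta\int_0^\infty-\ln(1-e^{-x})\,dx=\frac{\pi^2}{6\eta}\le2\sqrt\Lambda .$$

Markov's inequality gives $\Pr(Z_j>Kc_j)\le e^{-\Lambda}/(4\Lambda)$. Also $n\le2\ln(1/b)/\eta=2\epsilon e^\Lambda/\eta$. A union bound yields $\Pr(\mathcal E)\ge1-\epsilon\eta/2$, so $1/\Pr(\mathcal E)\le1+\epsilon\eta$.

*Proof of (3).* Apply Lemma 1, compare with a policy that achieves $(R,b)$, and use (6):

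$$\mathbb E\big[J(\sigma_n)+\lambda M(\sigma_n)\mid\mathcal E\big]\le\lambda b+(1+\epsilon\eta)(R+\lambda Ke^\eta b)\le(1+\epsilon)R+\lambda\kappa b .$$

*Consequences.* Let $Q$ be the convex hull of the finitely many points $(J(\sigma),M(\sigma))$, with $\sigma$ deterministic and Markov. Suppose that $((1+\epsilon)R,\kappa b)\notin Q+\mathbb R_+^2$. Then a line with nonnegative normal strictly separates the point from this set. Since $Q$ is compact, the normal can be perturbed and rescaled to $(1,\lambda)$ with $\lambda>0$. This contradicts (3).

Hence some Pareto-minimal point of $Q$ is coordinatewise at most $((1+\epsilon)R,\kappa b)$. Such a point is a convex combination of at most two vertices of the polygon $Q$, which proves (b). One of these vertices proves (a).

For (c), take $\lambda=\epsilon R/(\kappa b)$. By (3), some outcome has $J+\lambda M\le(1+2\epsilon)R$. Both terms are nonnegative, so $J\le(1+2\epsilon)R$ and $M\le(1+2\epsilon)\kappa b/\epsilon\le3\kappa b/\epsilon$. □

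## A.3 PROOF OF THEOREM 2

Fix an integer $K\ge3$. Put $N=K^2$ and $\delta=(1-1/K)^N$, so that $e^{-K-1}\le\delta\le e^{-K}$.

*Step 1: wrapping an instance.* Let $\mathcal I$ be an acyclic instance in which every Markov policy has $J+M\ge Y$, where $0<Y\le1$. Add states $x_0,\dots,x_N$ of cost $0$, and states $h_0,\dots,h_N$ of cost $\bar c=Y/(K(K-1))$. The new states carry no loss, and their transitions are as follows.

- State $h_i$ leads to $x_i$.
- At $x_i$, the action *exit* starts $\mathcal I$ with probability $i/K^3$ and otherwise terminates.
- At $x_i$ with $i\ge1$, the action *slide* leads to $h_{i-1}$.
- A new initial state, of cost $0$, draws $I\in\{1,\dots,N+1\}$ with $\Pr(I>i)=(1-1/K)^i$ for $0\le i\le N$. It leads to $x_I$ if $I\le N$, and to $h_N$ otherwise.

Thus $I$ is a geometric variable of mean $K$, capped at $N+1$. Summing the series gives

$$\mathbb EI=K-(K-1)\delta\ge K(1-\delta),\qquad\mathbb E[I\mathbf 1\{I\le N\}]=K\big(1-(K+1)\delta\big).\tag{7}$$

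*Step 2: in the new instance every Markov policy has $J+M\ge Y':=(1-\delta)Y/K^2$.* In an acyclic instance a randomized Markov policy is a mixture of deterministic ones, so consider a deterministic policy. Let $E\ni0$ be the set of indices at which it exits. Given $I$, it exits at $k=\max\{i\in E:i\le I\}$.

If $k=I$, the conditional expectation of loss plus peak is at least $kY/K^3$. If $k<I$, cost $\bar c$ has occurred, so it is at least

$$\frac k{K^3}Y+\Big(1-\frac k{K^3}\Big)\bar c\ \ge\ \frac k{K^3}Y+\Big(1-\frac1K\Big)\bar c=\frac{(k+K)Y}{K^3}.$$

Fix $k\in E$, and let $k'$ be the next element of $E$, or $\infty$ if there is none. By memorylessness of the geometric law, $\mathbb E[I-k\mid k<I<k']\le K$ whenever this event has positive probability. Indeed, capping a variable or conditioning it to be small can only lower its mean. Summing over these events and the events $\{I=k\}$ gives $J+M\ge Y\,\mathbb EI/K^3\ge Y'$.

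*Step 3: the benchmark.* The one-bit policy exits as long as no positive cost has occurred. After a positive cost it slides to $x_0$ and terminates. Let $(J^*,M^*)$ be its values in $\mathcal I$, and $(J',M')$ its values in the new instance. By (7), it enters $\mathcal I$ with probability $q=(1-(K+1)\delta)/K^2$, always with running maximum $0$. Hence $J'=qJ^*$ and $M'=qM^*+\delta\bar c$. With $g=1-K\delta/(1-\delta)\in(0,1)$, these identities read

$$\frac{J'}{Y'}=g\,\frac{J^*}{Y},\qquad\frac{M'}{Y'}=g\,\frac{M^*}{Y}+\frac{1-g}{K-1}.\tag{8}$$

*Step 4: iteration.* Start from a one-state instance with $Y_0=1$, and wrap it $n$ times. Write $Y_n,J_n,M_n$ for the resulting quantities.

For (a), give the starting state cost $1$ and loss $0$, and take $n=\lceil1/\delta\rceil$. Then $g^n\le e^{-nK\delta}\le e^{-K}$, so (8) gives

$$\frac{M_n}{Y_n}\le e^{-K}+\frac1{K-1}\le\frac1{K-2}.$$

There are no losses, so every Markov policy has $M\ge Y_n\ge(K-2)M_n$.

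For (b), give the starting state cost $0$ and loss $1$, and take $n=\lceil\epsilon/\delta\rceil$. By (8), $J_n=g^nY_n$ and $M_n=(1-g^n)Y_n/(K-1)$. Also $g^{-n}-1\ge nK\delta\ge K\epsilon$. A mixture with $J\le(1+\epsilon)J_n$ therefore has

$$M\ge Y_n(1-g^n-\epsilon g^n)=(K-1)\Big(1-\frac{\epsilon}{g^{-n}-1}\Big)M_n\ge(K-2)M_n .$$

*Step 5: choosing $K$.* Set $\epsilon=1$ in case (a), and take $K=\lfloor\Lambda-\ln\Lambda\rfloor$, which is at least $3$ for small $b$. In both cases (8) gives $M_n\ge\delta Y_n\ge e^{-K-1}K^{-3n}$. Moreover, $n\le1+\epsilon e^{K+1}\le1+e\ln(1/b)/\Lambda$. Therefore

$$\ln(1/M_n)\le\Lambda+1+3\ln\Lambda+\frac{3e\ln\Lambda}{\Lambda}\ln(1/b).$$

For $\sqrt b\le\epsilon\le1$ we have $\ln\ln(1/b)\le\Lambda\le\frac12\ln(1/b)+\ln\ln(1/b)$. The right side above is thus at most $(\frac12+o(1))\ln(1/b)$, uniformly in $\epsilon$. So $M_n\ge b$ for all sufficiently small $b$.

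Finally, start the instance with probability $b/M_n$ and otherwise terminate. This scales all values equally and makes the benchmark's expected peak exactly $b$. Since $K-2\ge\Lambda-\ln\Lambda-3$, both claims follow. □

# B PROOFS FOR RECTANGULAR UNCERTAINTY

## B.1 PROOF OF THEOREM 3

Choose $P^*\in\mathcal P$ so that each $P^*_{s,a}$ maximizes $pF$ over $\mathcal P_{s,a}$. Let $\tau\le\zeta$ be the first time at which $F(s_t)=c(s_t)$. At states visited before $\tau$, equation (4) gives $F(s)\le\alpha\ell(s,a)+P^*_{s,a}F$ for every action $a$. For a policy $\pi$ that achieves $(R,b)$, optional stopping yields

$$F(s_0)\le\mathbb E^{\pi,P^*}\Big[\alpha\sum_{t<\tau}\ell(s_t,a_t)+c(s_\tau)\Big]\le\alpha R+b=(1+1/\epsilon)b=:v.$$

Now run $\sigma^\alpha$ against any reactive adversary. By (4), $F(s_t)\ge\alpha\ell(s_t,a_t)+p_tF$ at every step. Summing gives $\alpha\bar J(\sigma^\alpha)\le v$, which is the loss bound when $\epsilon<\infty$.

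The same inequality makes $F(s_t)$ a nonnegative supermartingale, and $F\ge c$. By Ville's maximal inequality, $\Pr(X\ge x)\le v/x$ for all $x>0$. Hence

$$\mathbb EX=\sum_k(c_k-c_{k-1})\Pr(X\ge c_k)\le\Gamma v,\qquad\mathbb EX\le b+\int_b^1\frac vx\,dx\le v\big(1+\ln(1/b)\big).\qquad\square$$

## B.2 THE LADDER

Fix $\eta\in(0,1/4)$ and a starting position $y$ with $0<y\le c_1/(2\Gamma)$. Let $V\subset[0,c_n]$ be a finite set of *positions* that contains $0,y,c_1,\dots,c_n$ and has gaps at most $\eta^2y$. For $u>0$, let $u^-$ be its predecessor in $V$.

A *ladder* starts at $d_{1,y}$ and has the following states for each $u\in V$.

- At $d_{k,u}$, for $1\le k\le n+1$, the adversary chooses any distribution over the states $e_{k',u'}$ with $k\le k'\le n+1$ under which the mean of $u'$ equals $u$.
- State $e_{k,u}$ leads to $x_{k,u}$ if $k\le n$, and terminates if $k=n+1$.
- At $x_{k,u}$, the action *exit* leads to $d_{k+1,u}$. If $u>0$, the action *slide* leads through a state of cost $c_k$ to $x_{k,u^-}$.

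We use two versions. In a *peak ladder*, $e_{k,c_k}$ has cost $c_k$ for each $k\le n$. In a *loss ladder*, $e_{n+1,u}$ has loss $u$. All costs and losses not mentioned are zero.

Fix a Markov policy. Call $u$ *exposed* at stage $k\le n$ if, starting from $e_{k,u}$, cost $c_k$ occurs before the next exit with probability at least $1-\eta$. Position $0$ is never exposed. At an unexposed position the policy slides with probability less than $1-\eta$.

It follows that if no position below $u$ is exposed at stage $k$, then the expected number of slides from $x_{k,u}$ is at most $\sum_{i\ge0}(1-\eta)^i=1/\eta$. In that case

$$\text{the exit position is at most }u\text{ and has mean at least }u-\eta y.\tag{9}$$

**Lemma 2.** *Suppose every stage $k\le n$ has an exposed position that is at most $c_k$. Then some fixed kernel gives the policy expected peak at least $(1-\eta)^n\,\Gamma y$ from $d_{1,y}$.*

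*Proof.* Let $\theta_k\in(0,c_k]$ be the lowest exposed position at stage $k$. Wherever we do not specify the kernel, it sends $d_{k,u}$ to $e_{n+1,u}$.

Suppose first that $\theta_k\le y$ for some $k$. Let $d_{1,y}$ split between $e_{k,\theta_k}$ and $e_{n+1,c_n}$ with mean position $y$. The second state has probability at most $y/c_n\le1/2$. The expected peak is then at least $(1-\eta)c_1/2\ge(1-\eta)\Gamma y$.

Now suppose that all $\theta_k>y$. Let $k_1<\dots<k_m=n$ be the stages $k$ such that $\theta_k<\theta_{k'}$ for every $k'>k$, and put $k_0=0$. Then $y<\theta_{k_1}<\dots<\theta_{k_m}$. For $u\le\theta_{k_i}$, let $d_{k_{i-1}+1,u}$ move to $e_{k_i,\theta_{k_i}}$ with probability $u/\theta_{k_i}$, and to $e_{n+1,0}$ otherwise.

By (9), after a visit to $e_{k_i,\theta_{k_i}}$ the exit position is at most $\theta_{k_i}$ and has mean at least $(1-\eta)\theta_{k_i}$. By induction on $i$, that state is reached with probability at least $(1-\eta)^{i-1}y/\theta_{k_i}$. Cost $c_{k_i}$ then occurs with probability at least $1-\eta$.

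Given $k$, the last minimizer of $\theta$ over $\{k,\dots,n\}$ is some $k_i$. It satisfies $c_{k_i}\ge c_k$ and $\theta_{k_i}\le\theta_k\le c_k$. Hence $\Pr(X\ge c_k)\ge(1-\eta)^ny/c_k$. Multiplying by $c_k-c_{k-1}$ and summing over $k$ proves the lemma. □

## B.3 PROOF OF THEOREM 4

*The benchmark.* The one-bit policy exits as long as no positive cost has occurred. Afterwards it slides whenever it can. It then reaches position $0$ in the same stage. The mean constraint keeps it at position $0$, so it incurs nothing further.

Up to the first positive cost, the position is a nonnegative martingale under every reactive adversary. In a peak ladder the first positive cost equals the current position, so the expected peak from $d_{1,y}$ is at most $y$. In a loss ladder started at $d_{1,y}$, the peak is $0$ and the expected loss is $y$.

*The case $\epsilon=\infty$.* Use a peak ladder with $y=b$, and any $R>0$. Position $c_k$ is exposed at stage $k$ under every policy. Lemma 2 gives $M\ge(1-\eta)^n\Gamma b$, which is at least $\Gamma'b$ for small $\eta$.

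*The case $\epsilon<\infty$.* Let $R=(1-2\eta)b/\epsilon$. Take a peak ladder with $y=2b$ and a disjoint loss ladder with $y=2R$. By hypothesis, both starting positions are at most $c_1/(2\Gamma)$. At the initial state the adversary chooses any distribution over $n+1$ branches.

- Branch $0$ starts each of the two ladders with probability $1/2$.
- Branch $k\ge1$ incurs loss $R$. With probability $b/c_k$ it then passes through a state of cost $c_k$ to state $x_{k,c_k}$ of the loss ladder. Otherwise it terminates.

In every branch the benchmark has expected loss $R$ and expected peak at most $b$.

Consider a Markov policy with $J\le(1+\epsilon)R$. Suppose that some stage $k$ of the loss ladder has no exposed position at most $c_k$. Let the adversary choose branch $k$ and send each $d_{k+1,u}$ to $e_{n+1,u}$. By (9) and $2R\le c_k$, the expected loss is at least

$$R+\frac b{c_k}(1-\eta)c_k>R+(1-2\eta)b=(1+\epsilon)R,$$

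a contradiction.

Lemma 2 therefore applies to both ladders. They are disjoint, so a single kernel chooses branch $0$ and realizes both bounds. This gives

$$M\ge(1-\eta)^n\,\Gamma\,(b+R)\ge(1-\eta)^n(1-2\eta)(1+1/\epsilon)\,b\,\Gamma .$$

Taking $\eta$ small completes the proof. □

**Remark 4** (Mixtures)**.** A coin flip between two Markov policies, even one hidden from the adversary, lowers the bound of Theorem 4 by at most a factor of $4$. To see this, halve $R$ in the construction. Both components incur loss at least $R$ in each branch $k\ge1$. The argument above then applies to a component of weight at least $1/2$, and gives $M\ge\frac12(1-\eta)^n\Gamma(b+R)$. The coin flip in Theorem 1(b) is therefore not the cause of the exponential gap between the two columns of the table.
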